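# ISO learning converges at every loop delay for pulse cues, stable monotone reflexes and resonator banks with a common pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with a delayed reflex can learn to act on an earlier cue. Porr & Wörgötter argued that isotropic sequence order (ISO) learning converges in this closed loop if the filters are orthogonal, the reflex is a pure delay and the disturbance is short. We prove a convergence theorem which needs neither orthogonality nor a pure delay. Let the cue be a δ-pulse, let the filters be overdamped resonators with one pole in common and otherwise distinct poles, and let the reflex be any stable negative feedback loop with a monotone open-loop step response. Then the predictive weights converge geometrically from every initial value, provided that the learning rate is small, the reflex weight is fixed and trials start from rest. There is no bound on the number of resonators, their gains or the loop delay. Sufficiently short non-negative cues are also covered, and so is every non-zero integrable cue after a suitable prefilter. We show that a single underdamped resonator can diverge, so that the original statement needs correction. Finally, for non-negative cues no longer than the dead time of such a reflex, parallel ISO units with first-order filters converge. As the learning rate tends to zero, their limit interpolates the inverse controller.

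**Keywords:** temporal sequence learning, differential Hebbian learning, time delay, total positivity, inverse controller

## 1. Introduction

ISO learning changes each weight in proportion to the product of its filtered input and the derivative of the output. Porr & Wörgötter (2003) placed this rule inside a reflex loop, so that an early cue could take over the work of the reflex (see also Porr *et al.* 2003). Their main analytical claim is that the weights converge when the filters are orthogonal, the reflex is a delayed unity feedback loop and the disturbance is shorter than the loop delay. Actual resonators are not orthogonal. They treated this case numerically and conjectured that more complex stable reflexes would behave similarly.

The obstacle is the delay. At some frequencies a delayed reflex reinforces a weight error, and a large filter bank always has combinations which are sensitive to these frequencies. The size of the weight error therefore need not decrease, and the usual passivity argument does not apply.

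We prove that learning nevertheless converges, at every delay, for non-orthogonal banks of any size. Theorem 1 establishes this for small learning rates, δ-pulse cues, overdamped resonators with a common pole, and all stable reflexes with a monotone open-loop step response. The proof expresses the characteristic polynomial of the learning dynamics through step responses of all-pass filters and bounds these by total positivity. Corollary 1 extends the result to other cues.

Section 4 examines the limits of the result. Theorem 2 gives a necessary and sufficient stability criterion, valid for every stable reflex, when the cue is a δ-pulse and the resonators share their natural frequency. It yields a counterexample to the original claim. We then show that the equilibrium of one ISO unit cannot be arbitrarily close to the inverse controller for two given nearby cue intervals, however large the bank. Theorem 3 removes this obstruction by using parallel units, for non-negative cues no longer than the dead time of the reflex.

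## 2. The neural circuit

All signals are real and vanish for $t<0$. Capital letters denote Laplace transforms. The reflex input $x_0$ passes through a filter $H_0$ and gives $u_0$. The cue $x_1$, a finite measure, passes through $N$ filters and gives $u_k=h_k*x_1$. The output and the learning rule are

$$
v=\rho_0u_0+w,\qquad w=\sum_{k=1}^N\rho_ku_k,\qquad \frac{d}{dt}\rho_j=\mu\,u_jv'\quad(1\le j\le N).\tag{2.1}
$$

As in the stability analysis of Porr & Wörgötter (2003), the reflex weight $\rho_0$ is fixed and the output does not act back on the cue (their $P_{01}=0$).

Except in §4*d*, the filters are resonators

$$
H(s)=\frac{\gamma}{(s+p^+)(s+p^-)},\qquad \gamma\in\mathbb R\setminus\{0\},\quad \operatorname{Re}p^\pm>0 .
$$

A resonator is *underdamped* if $p^\pm$ are non-real conjugates (quality $Q>1/2$). It is *overdamped* if they are real and distinct ($Q<1/2$). Our main object is the bank with a common pole,

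$$
H_k(s)=\frac{\gamma_k}{(s+\lambda_0)(s+\lambda_k)}\quad\leftrightarrow\quad h_k(t)=c_k\big(e^{-\lambda_kt}-e^{-\lambda_0t}\big),\tag{2.2}
$$

where $\lambda_0,\dots,\lambda_N$ are distinct positive numbers in any order and $c_k=\gamma_k/(\lambda_0-\lambda_k)\ne0$. Each $h_k$ has constant sign, so no two of these responses are orthogonal.

## 3. Behavioural feedback

### (*a*) The closed loop

A disturbance $d$ enters the reflex loop at time $T\geq 0$. Write $d_T=d(\cdot-T)$. The environment $P_0$ gives $X_0=P_0(V+De^{-sT})$. Put

$$
L=-\rho_0H_0P_0,\qquad F=\frac1{1+L}.
$$

We assume that $L$ is the transform of a real measure $\ell$ on $(0,\infty)$ and converges absolutely for $\operatorname{Re}s>0$. We call the reflex

- *stable* if $F$ is the transform of a finite measure $f$ on $[0,\infty)$, whose total variation we denote by $\|f\|$;
- *monotone* if $\ell\ge0$ and $\ell\ne0$, that is, if the feedback is negative and the open-loop step response is monotone.

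The *unity loop* $L=ge^{-s\tau}$, with $0<g<1$ and $\tau>0$, has both properties. Every cascade of a delay, first-order lags and integrators with positive gain is monotone, and so is every sum of such cascades. For a monotone reflex, $F>0$ and $F'>0$ on the positive real axis.

Solving the loop gives

$$
v=f*(w+d_T)-d_T ,\tag{3.1}
$$

even when $\rho_1,\dots,\rho_N$ vary in time. The reflex is silent if $w+d_T=0$. For constant weights this means that $H_V=\sum_k\rho_kH_k$ equals the *inverse controller*

$$
H_*(s)=-e^{-sT}D(s)/X_1(s).\tag{3.2}
$$

### (*b*) Weight change during a trial

A trial starts with all filters at rest and runs over $0\le t<\infty$. Its final weights are the initial weights of the next trial. We assume that $d$ and the $u_k$ are absolutely continuous on $\mathbb R$ and that they and their derivatives are integrable. For resonators this is automatic for the $u_k$. The shape and duration of $d$ are otherwise free.

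If the weights are frozen during the trial and updated afterwards, Eqs. 2.1 and 3.1 give $\Delta\rho=\mu(M\rho+b)$, where $b_j=\int u_j\,(f*d_T'-d_T')\,dt$ and

$$
M_{jk}=\int_0^\infty u_j\,(f*u_k')\,dt.\tag{3.3}
$$

The matrix $M$ depends on the cue, but not on $d$ or $T$. It therefore also governs frozen-weight learning of a δ-pulse disturbance. We call $M$ *Hurwitz* if all its eigenvalues have negative real part. The following standard perturbation argument shows that the weights need not be frozen.

**Lemma 1.** *Let the weights change continuously according to Eq. 2.1. If $M$ is Hurwitz, there is a $\mu_0>0$, independent of $d$ and $T$, with the following property. For $0<\mu<\mu_0$, the weights at the ends of successive trials converge geometrically, from every initial value, to a single point $-M^{-1}b+O(\mu)$. If $M$ has an eigenvalue with positive real part, then for all small $\mu>0$ they are unbounded for almost every initial value.*

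*Proof.* Give absolutely continuous weight trajectories the norm $|\rho(0)|+\|\rho'\|_1$. We have

$$
\|(\rho_ku_k)'\|_1\le\|\rho_k'\|_1\|u_k\|_\infty+\|\rho_k\|_\infty\|u_k'\|_1 .
$$

Convolution with $f$ and multiplication by $u_j$ are bounded on $L^1$. The rule therefore reads $\rho'=\mu(\Gamma\rho+\beta)$, where $\Gamma$ is a bounded causal linear map into $L^1$, and only $\beta\in L^1$ involves $d_T$. For $\mu\|\Gamma\|<1$ the Neumann series gives a unique solution, and

$$
\rho(\infty)=\big(\mathrm{Id}+\mu M+O(\mu^2)\big)\rho(0)+\mu b+O(\mu^2).
$$

This map is affine. Its linear part has eigenvalues $1+\mu z+o(\mu)$, where $z$ runs through the eigenvalues of $M$. Both assertions follow. ∎

We say that learning *converges* in the first case and *diverges* in the second. Our goal is the following result.

**Theorem 1.** *Let the reflex be stable and monotone, let $x_1=\delta$, and let the filters be given by Eq. 2.2, with any $N\ge1$, any distinct positive $\lambda_0,\dots,\lambda_N$ and any non-zero gains. Then $M$ is Hurwitz. Hence ISO learning converges in the sense of Lemma 1, for every $d$ and $T$.*

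The proof occupies the next three subsections.

### (*c*) The characteristic polynomial

For $J\subseteq\{0,\dots,N\}$ with $n$ elements, define

$$
\Theta_J=\prod_{\substack{j,k\in J\\ j<k}}\frac{|\lambda_j-\lambda_k|}{\lambda_j+\lambda_k},\qquad C_J=\Big[\frac1{\lambda_j+\lambda_k}\Big]_{j,k\in J}.
$$

Empty products and determinants equal one. The matrix $C_J$ is the Gram matrix of the functions $e^{-\lambda_jt}$, so it is positive definite. Cauchy's determinant formula gives $\det C_J=\Theta_J^2/\prod_{j\in J}2\lambda_j$.

Consider the all-pass filter

$$
B_J(s)=\prod_{j\in J}\frac{\lambda_j-s}{\lambda_j+s}=(-1)^n+\sum_{j\in J}\frac{r_j}{s+\lambda_j},\qquad r_j=2\lambda_j\prod_{k\in J\setminus\{j\}}\frac{\lambda_k+\lambda_j}{\lambda_k-\lambda_j}.\tag{3.4}
$$

Since $B_J(0)=1$, its step response is

$$
\sigma_J(t)=1-\sum_{j\in J}\frac{r_j}{\lambda_j}e^{-\lambda_jt},\qquad 0\le t\le\infty.\tag{3.5}
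$$

Let $\mathbf 1$ be the vector of ones. Evaluating Eq. 3.4 at $s=\lambda_k$ for $k\in J$, and expanding it at infinity, gives respectively

$$
C_Jr=(-1)^{n-1}\mathbf 1,\qquad \sum_{j\in J}r_j=2(-1)^{n-1}\sum_{j\in J}\lambda_j.\tag{3.6}
$$

Set $a_k=c_k^2F(\lambda_k)/2>0$ for $1\le k\le N$, and write $a_I=\prod_{k\in I}a_k$. Define

$$
\Pi_t(z)=\sum_{I\subseteq\{1,\dots,N\}}z^{N-|I|}\,a_I\,\Theta_{I\cup\{0\}}^2\,\sigma_{I\cup\{0\}}(t).\tag{3.7}
$$

Finally, let $\nu=\delta+\ell$, the measure whose transform is $1/F$.

**Lemma 2.** *Under the hypotheses of Theorem 1,*

$$
\det(z\,\mathrm{Id}-M)=\frac{F(\lambda_0)}2\int_{[0,\infty)}\big(\Pi_\infty(z)-\Pi_t(z)\big)\,\nu(dt).\tag{3.8}
$$

*Proof.* Integration against $e^{-\lambda t}$ evaluates a Laplace transform, so

$$
M_{jk}=c_j\big[\lambda_jF(\lambda_j)H_k(\lambda_j)-\lambda_0F(\lambda_0)H_k(\lambda_0)\big].
$$

Fix a non-empty $I\subseteq\{1,\dots,N\}$ and put $J=I\cup\{0\}$. The principal submatrix of $M$ indexed by $I$ is $M_I=E^{\mathsf T}GC_JE$. Here $G=\operatorname{diag}(\lambda_jF(\lambda_j))_{j\in J}$, and $E$ has columns $c_k(\mathbf e_k-\mathbf e_0)$, $k\in I$, where the $\mathbf e_j$ are the unit vectors.

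The maximal minors of $E$ have absolute value $\prod_{k\in I}|c_k|$, and their signs alternate with the omitted row. By the Cauchy–Binet formula, $\det M_I$ is therefore $\prod_{k\in I}c_k^2$ times the sum of all cofactors of $GC_J$:

$$
\det M_I=\Big(\prod_{k\in I}c_k^2\Big)\det(GC_J)\;\mathbf 1^{\mathsf T}C_J^{-1}G^{-1}\mathbf 1 .
$$

By Eqs. 3.5 and 3.6,

$$
\mathbf 1^{\mathsf T}C_J^{-1}G^{-1}\mathbf 1=(-1)^{|I|}\sum_{j\in J}\frac{r_j}{\lambda_jF(\lambda_j)}=(-1)^{|I|}\int(1-\sigma_J)\,d\nu .
$$

Inserting Cauchy's determinant gives

$$
\det(-M_I)=\frac{F(\lambda_0)}2\,a_I\,\Theta_J^2\int(1-\sigma_J)\,d\nu .
$$

This also holds for $I=\emptyset$, because $1-\sigma_{\{0\}}(t)=2e^{-\lambda_0t}$. Multiply by $z^{N-|I|}$ and sum over $I$. ∎

The reflex enters $\Pi_t$ only through the positive numbers $a_k$. It remains to compare $\Pi_t$ with $\Pi_\infty$ for arbitrary positive $a_k$.

### (*d*) Step responses as averages of a sign

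Let $\mathcal T_n$ be the set of tuples $\xi=(\xi_1,\dots,\xi_n)$ with $0<\xi_1<\dots<\xi_n$. The set $\mathcal T_0$ is one point of measure one. List $J=\{j_1,\dots,j_n\}$ so that $\lambda_{j_1}>\dots>\lambda_{j_n}$, and put

$$
\varphi_j(t)=\lambda_je^{-\lambda_jt},\qquad \Phi_J(\xi)=\det\big[\varphi_{j_p}(\xi_q)\big]_{p,q=1}^n,\qquad \chi_t(\xi)=(-1)^{\#\{q\,:\,\xi_q>t\}} .
$$

It is classical that $\det[e^{y_p\xi_q}]>0$ when both sequences are strictly increasing (Karlin, 1968). Thus $\Phi_J>0$ on $\mathcal T_n$.

**Lemma 3.** *For $0<t\le\infty$,*

$$
\int_{\mathcal T_n}\chi_t(\xi)\,\Phi_J(\xi)\,d\xi=\Theta_J\,\sigma_J(t).\tag{3.9}
$$

*In particular, $|\sigma_J(t)|<1$ if $J\neq\emptyset$ and $0<t<\infty$.*

*Proof.* Eq. 3.4 gives

$$
\Theta_J\,r_{j_p}=2(-1)^{n-p}\lambda_{j_p}\Theta_{J\setminus\{j_p\}}.\tag{3.10}
$$

We first treat $t=\infty$ by induction on $n$, the case $n=0$ being trivial. Put $\Lambda=\sum_{j\in J}\lambda_j$. Subtracting $\xi_1$ from every coordinate extracts a factor $e^{-\Lambda\xi_1}$ from the determinant. Integrate over $\xi_1$ and expand along the first column. The induction hypothesis and Eqs. 3.10 and 3.6 give

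$$
\int_{\mathcal T_n}\Phi_J=\frac1\Lambda\sum_p(-1)^{p-1}\lambda_{j_p}\Theta_{J\setminus\{j_p\}}=\frac{(-1)^{n-1}\Theta_J}{2\Lambda}\sum_{j\in J}r_j=\Theta_J .
$$

Next, differentiate the left side of Eq. 3.9 in $t$. As $t$ increases through $\xi_q$, the sign $\chi_t$ jumps by $2(-1)^{n-q}$. Moving column $q$ of the determinant to the last position contributes another factor $(-1)^{n-q}$. After summing over $q$, the remaining coordinates range over all of $\mathcal T_{n-1}$. Expanding along the last column, we find that the derivative is

$$
2\sum_p(-1)^{n-p}\varphi_{j_p}(t)\int_{\mathcal T_{n-1}}\Phi_{J\setminus\{j_p\}}
=\Theta_J\sum_{j\in J}r_je^{-\lambda_jt}=\Theta_J\,\sigma_J'(t).
$$

The two sides of Eq. 3.9 have the same derivative and the same limit at infinity, so they agree. The last assertion holds because $\chi_t$ takes each sign on a set of positive measure. ∎

### (*e*) Stability

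Lemma 3 bounds the coefficients of $\Pi_t$ one at a time. This is not enough, because the terms of $\Pi_\infty(z)$ can cancel when $z$ is complex. The next lemma controls the whole sum.

**Lemma 4.** *Let $a_1,\dots,a_N>0$ and $\operatorname{Re}z\ge0$. Then $\Pi_\infty(z)\ne0$ and*

$$
|\Pi_t(z)|<|\Pi_\infty(z)|\qquad(0<t<\infty).
$$

*The non-strict inequality holds for $t=0$.*

*Proof.* Add a variable $a_0$ and regard $a_0,\dots,a_N$ as real variables. Put

$$
Z_t=\sum_{J\subseteq\{0,\dots,N\}}i^{|J|}a_J\,\Theta_J^2\,\sigma_J(t),\qquad K(x,y)=\sum_{j=0}^Na_j\varphi_j(x)\varphi_j(y).
$$

For $\xi,\eta\in\mathcal T_n$ write $K[\xi,\eta]=\det[K(\xi_p,\eta_q)]$. By the Cauchy–Binet formula,

$$
K[\xi,\eta]=\sum_{|J|=n}a_J\,\Phi_J(\xi)\,\Phi_J(\eta).\tag{3.11}
$$

This is a polynomial in the $a_j$ with non-negative coefficients. It vanishes for $n>N+1$, so all sums below are finite. Applying Lemma 3 once at $t$ and once at infinity gives

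$$
Z_t=\sum_{n\ge0}i^n\iint_{\mathcal T_n\times\mathcal T_n}\chi_t(\xi)\,K[\xi,\eta]\,d\xi\,d\eta .
$$

Multiply this expression by its complex conjugate. Merge the two $\xi$-tuples into one increasing tuple, and do the same with the two $\eta$-tuples. Coincident coordinates form a null set, and $\chi_t$ is multiplicative under merging. Hence

$$
|Z_t|^2=\sum_{n\ge0}\iint_{\mathcal T_n\times\mathcal T_n}\chi_t(\xi)\,S_n(\xi,\eta)\,d\xi\,d\eta,\tag{3.12}
$$

where

$$
S_n=\sum_{\substack{\mathcal A,\mathcal B\subseteq\{1,\dots,n\}\\|\mathcal A|=|\mathcal B|}}i^{|\mathcal A|}(-i)^{n-|\mathcal A|}\,K[\xi_{\mathcal A},\eta_{\mathcal B}]\,K[\xi_{\mathcal A^c},\eta_{\mathcal B^c}] .
$$

For any two $n\times n$ matrices, Laplace expansion gives

$$
\det(Y+\tilde Y)=\sum_{|\mathcal A|=|\mathcal B|}(-1)^{\sum_{p\in\mathcal A}p+\sum_{q\in\mathcal B}q}\det Y_{\mathcal A,\mathcal B}\,\det\tilde Y_{\mathcal A^c,\mathcal B^c}.
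$$

Take $Y_{pq}=i(-1)^{p+q}K(\xi_p,\eta_q)$ and $\tilde Y_{pq}=-iK(\xi_p,\eta_q)$. The signs cancel, and so $S_n=\det(Y+\tilde Y)$. The entries of $Y+\tilde Y$ are $-2iK(\xi_p,\eta_q)$ for odd $p+q$ and zero for even $p+q$.

If $n$ is odd, the $(n+1)/2$ odd rows are supported in $(n-1)/2$ columns, so $S_n=0$. If $n$ is even, interchange columns $2m-1$ and $2m$ for every $m$. The matrix then splits into two blocks. Since $(-2i)^n(-1)^{n/2}=2^n$, we get

$$
S_n=2^n\,K[\xi_{\rm odd},\eta_{\rm even}]\;K[\xi_{\rm even},\eta_{\rm odd}],\tag{3.13}
$$

where the subscripts select the coordinates with odd or even index. As $1-\chi_t\ge0$, Eqs. 3.11–3.13 show that the polynomial $|Z_\infty|^2-|Z_t|^2$ has non-negative coefficients.

Now $Z_t$ is affine in $a_0$, and the coefficient of $a_0$ is $i\tilde Z_t$, where

$$
\tilde Z_t=\sum_{I\subseteq\{1,\dots,N\}}i^{|I|}a_I\,\Theta_{I\cup\{0\}}^2\,\sigma_{I\cup\{0\}}(t).
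$$

Taking the coefficient of $a_0^2$ shows that $|\tilde Z_\infty|^2-|\tilde Z_t|^2$ has non-negative coefficients as a polynomial in $a_1,\dots,a_N$. Its constant term is $1-\sigma_{\{0\}}(t)^2$. Replacing each $a_k$ by $a_k/y$, with $y>0$, turns $\tilde Z_t$ into $(-iy)^{-N}\Pi_t(-iy)$. Therefore, for $0<t<\infty$,

$$
|\Pi_\infty(\pm iy)|^2-|\Pi_t(\pm iy)|^2\ \ge\ y^{2N}\big(1-\sigma_{\{0\}}(t)^2\big)>0.\tag{3.14}
$$

To pass to the half-plane, note that $\Theta_{I\cup\{0\}}=\Theta_I\prod_{k\in I}\Theta_{\{0,k\}}$. Expansion in principal minors then gives

$$
\Pi_\infty(z)=\det\Big(z\,\mathrm{Id}+\operatorname{diag}\big(2\lambda_ka_k\Theta_{\{0,k\}}^2\big)\,C_{\{1,\dots,N\}}\Big).
$$

A product of two positive definite matrices has positive eigenvalues. All zeros of $\Pi_\infty$ are thus negative, and $\Pi_t/\Pi_\infty$ is holomorphic on the closed right half-plane, including infinity.

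This ratio equals $\sigma_{\{0,\dots,N\}}(t)$ at zero and $\sigma_{\{0\}}(t)$ at infinity. By Lemma 3 and Eq. 3.14, its modulus is less than one on the whole boundary. The maximum principle gives the strict inequality, and the case $t=0$ follows by continuity. ∎

*Proof of Theorem 1.* For $\operatorname{Re}z\ge0$, Eq. 3.8 gives

$$
\operatorname{Re}\frac{\det(z\,\mathrm{Id}-M)}{\Pi_\infty(z)}=\frac{F(\lambda_0)}2\int_{[0,\infty)}\Big(1-\operatorname{Re}\frac{\Pi_t(z)}{\Pi_\infty(z)}\Big)\,\nu(dt).
$$

By Lemma 4, the integrand is non-negative at $t=0$ and positive for $t>0$. The measure $\nu$ is non-negative and has positive mass on $(0,\infty)$. The right side is therefore positive, and $z$ is not an eigenvalue of $M$. ∎

### (*f*) More complex cues

**Corollary 1.** *Fix a bank as in Eq. 2.2. Let $\mathcal F$ consist either of one stable monotone reflex, or of all unity loops with $(g,\tau)$ in a compact subset of $(0,1)\times(0,\infty)$.*

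*(i) There is an $\varepsilon>0$ such that learning converges for every reflex in $\mathcal F$ and every non-zero, non-negative cue supported in $[0,\varepsilon]$.*

*(ii) For every non-zero integrable cue, of any sign and duration, there is a stable proper rational prefilter $R$ such that learning with the filters $RH_k$ converges for every reflex in $\mathcal F$.*

*Proof.* By Plancherel's theorem,

$$
M_{jk}=\frac1{2\pi}\int_{-\infty}^\infty i\omega F(i\omega)\,|X_1(i\omega)|^2H_j(-i\omega)H_k(i\omega)\,d\omega.\tag{3.15}
$$

The function $|\omega H_jH_k|$ is integrable, and $F$ is uniformly bounded over $\mathcal F$. For $x_1=\delta$, the matrices belonging to $\mathcal F$ form a compact subset of the open set of Hurwitz matrices. By dominated convergence, it suffices to keep the squared modulus of the cue spectrum bounded and make it tend to one almost everywhere.

For (i), normalise the cue to mass one, which multiplies $M$ by a positive number. Then $|X_1(i\omega)|\le1$ and $|X_1(i\omega)-1|\le\varepsilon|\omega|$.

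For (ii), let $0<\varepsilon<1$. The function $1/(|X_1(i\omega)|^2+\varepsilon)$ is a positive continuous function of $1/(1+\omega^2)\in[0,1]$. Approximate it by a polynomial in this variable with relative error at most $\varepsilon$. By spectral factorisation, the approximation equals $|R(i\omega)|^2$ for a real, stable, proper rational $R$. Then $|RX_1|^2\le2$, and $|RX_1|^2\to1$ as $\varepsilon\to0$ wherever $X_1(i\omega)\ne0$. This holds almost everywhere, because $X_1$ is a non-zero bounded holomorphic function on the right half-plane. ∎

## 4. Other filter banks and the inverse controller

### (*a*) Resonators with a common natural frequency

There is a second family of banks for which stability can be decided exactly.

**Theorem 2.** *Let the reflex be stable, let $x_1=\delta$, and let $H_k=\gamma_k/(s^2+\alpha_ks+\omega_0^2)$, with $\omega_0>0$, distinct $\alpha_k>0$ and non-zero $\gamma_k$. Denote the poles by $-p_k^\pm$ and define the real numbers*

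$$
m_k=\frac{F(p_k^+)-F(p_k^-)}{p_k^+-p_k^-},
$$

*with $m_k=F'(p_k^+)$ at a double pole. Then $M$ is Hurwitz if and only if every $m_k>0$, and learning diverges if some $m_k<0$. In particular, learning converges if the reflex is monotone and no resonator is underdamped.*

*Proof.* We have $h_j(t)=\gamma_j(e^{-p_j^-t}-e^{-p_j^+t})/(p_j^+-p_j^-)$. The function $sH_k(s)=\gamma_k/(s+\omega_0^2/s+\alpha_k)$ takes the same value $\gamma_k/(\alpha_j+\alpha_k)$ at both points $p_j^\pm$. Eq. 3.3 therefore gives

$$
M_{jk}=-m_j\,\frac{\gamma_j\gamma_k}{\alpha_j+\alpha_k},
$$

and this extends to a double pole by continuity. Thus $M$ is $-\operatorname{diag}(m_j)$ times a positive definite matrix. By Sylvester's law of inertia, its eigenvalues are real and have the signs of the $-m_j$. For a monotone reflex, $F'>0$ on $(0,\infty)$, which gives the last assertion. ∎

### (*b*) Limits of delay-independent convergence

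In this subsection we use the unity loop and $x_1=\delta$.

*Every underdamped resonator diverges at some delays.* Take $N=1$ and $p^\pm=\alpha\pm i\beta$ with $\beta>0$. Then

$$
m_1=\frac{g\,e^{-\alpha\tau}\sin\beta\tau}{\beta\,|1+ge^{-p^+\tau}|^2}.
$$

By Theorem 2, learning diverges for $\pi<\beta\tau<2\pi$ and every $g\in(0,1)$. By Eq. 3.15, this persists when $x_1=d$ is a sufficiently short, smooth, non-negative pulse.

Orthogonality is vacuous for one filter, so this contradicts the convergence statement of Porr & Wörgötter (2003). Their argument retains only the contribution of $t=0$ to their Eq. 3.22. That contribution is the derivative of an even function at the origin, and it vanishes. The resonators in their numerical study satisfy $\beta\tau<\pi$.

*The weight error need not decrease monotonically.* Take any bank of $N\ge2$ linearly independent resonators. Choose $\theta\ne0$ so that $w=\sum_k\theta_kh_k$ has integral zero. The autocorrelation $\psi(t)=\int w(x)w(x-t)\,dx$ is even and has a bounded continuous derivative. It is positive at zero, has integral zero and tends to zero at infinity. Hence $\psi'(\tau)>0$ for some $\tau>0$. At this delay,

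$$
\theta^{\mathsf T}M\theta=-\sum_{n\ge1}(-g)^n\psi'(n\tau)=g\,\psi'(\tau)+O(g^2)>0\tag{4.1}
$$

for small $g$. So for every bank with $N\ge2$, Theorem 1 includes loops for which $M+M^{\mathsf T}$ is not negative definite.

*Overdamping alone is not enough.* Let $H_1=1/(s^2+3s+1)$ and $H_2=1/(s^2+4s+\zeta)$, with $\zeta$ near one. At $g=0$, Eq. 3.3 gives

$$
M_{12}-M_{21}=2\int h_1h_2'\,dt=2(1-\zeta)\,H_2(p_1^+)H_2(p_1^-),
$$

which changes sign at $\zeta=1$. Take $\theta=(1,-1)$ and choose $\tau$ as above for $\zeta=1$. Fix a short closed interval of values of $\zeta$, centred at one, on which $\psi'(\tau)>0$.

For small $g>0$, Eq. 4.1 holds throughout this interval, and $M_{12}-M_{21}$ has opposite signs at its ends. At an intermediate zero, $M$ is symmetric and has a positive eigenvalue. These two overdamped resonators therefore diverge, so the common pole cannot simply be omitted from Theorem 1.

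### (*c*) The equilibrium of one unit

Convergence does not imply that the reflex has been replaced. Measure the uncancelled disturbance in the norm given by $\|x\|_*^2=\frac1{2\pi}\int|\omega|\,|X(i\omega)|^2d\omega$.

**Proposition 1.** *Fix a stable reflex, a cue, any bank of resonators and a non-zero $d$ with $d'\in L^2$. Let $w_1,w_2$ be the predictive outputs at equilibria ($M\rho+b=0$) for the intervals $T_1,T_2$. If $\|w_j+d_{T_j}\|_*\le\varepsilon\|d\|_*$ for $j=1,2$, then*

$$
\varepsilon+\|f\|(\varepsilon+\varepsilon^2)\ \ge\ \|d\|_*^{-2}\,\Big|\int d_{T_1}d_{T_2}'\,dt\Big| .
$$

*Proof.* Put $e_j=w_j+d_{T_j}$. At the second equilibrium, $v'$ is orthogonal to every $u_k$, and hence to $w_1$. By Eq. 3.1,

$$
\int(e_1-d_{T_1})\,(f*e_2-d_{T_2})'\,dt=0 .
$$

Expand the product and use $|\int xy'|\le\|x\|_*\|y\|_*$ and $\|f*e_2\|_*\le\|f\|\,\|e_2\|_*$. ∎

The lower bound does not depend on the bank. It is positive for all small $T_1-T_2\ne0$, because the autocorrelation of $d$ has second derivative $-\|d'\|_2^2$ at zero.

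### (*d*) Parallel units

The obstruction disappears if each filter feeds its own ISO unit and the outputs are added:

$$
v_j=\frac{\rho_0}{N}u_0+\rho_ju_j,\qquad \frac d{dt}\rho_j=\mu\,u_jv_j',\qquad v=\sum_{j=1}^Nv_j.\tag{4.2}
$$

Eq. 3.1 is unchanged. Lemma 1 and its proof also apply, with $M$ and $b$ now read off from the frozen-weight update of this circuit.

**Theorem 3.** *Let the reflex be stable and have dead time $\tau>0$, meaning that $\ell$ is supported in $[\tau,\infty)$. Let the cue be a non-zero, non-negative integrable function supported in $[0,\tau]$. Take $h_j(t)=e^{-\lambda_jt}$ with distinct $\lambda_j>0$.*

*(i) Learning by Eq. 4.2 converges if $L(\lambda_j)>0$ for all $j$, and in particular for every monotone reflex. It diverges if some $L(\lambda_j)<0$.*

*(ii) In the first case, the limiting weights tend, as $\mu\to0$, to the unique weights with $H_V(\lambda_j)=H_*(\lambda_j)$ for all $j$. These do not depend on the reflex.*

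*(iii) If $H_*$ is the transform of a function $h_*\in L^2(0,\infty)$, these weights give the best $L^2$ approximation $h_V$ to $h_*$ from the bank. If moreover $\sum_{j\ge1}\lambda_j/(1+\lambda_j^2)=\infty$, then $h_V\to h_*$ and $w+d_T\to0$ in $L^2$ as $N\to\infty$.*

*Proof.* Since $\int u_ju_j'=0$, the frozen-weight update is $\Delta\rho_j=(\mu/N)\int u_j\,\rho_0u_0'\,dt$. By Eq. 3.1,

$$
\rho_0u_0=v-w=-\ell*f*(w+d_T),
$$

which vanishes before time $\tau$. From that time on the cue has ended, so $u_j(t)=X_1(-\lambda_j)e^{-\lambda_jt}$. Consequently

$$
\Delta\rho_j=-\mu\,\kappa_j\big[H_V(\lambda_j)-H_*(\lambda_j)\big],\qquad \kappa_j=\frac{\lambda_j}{N}L(\lambda_j)F(\lambda_j)X_1(\lambda_j)X_1(-\lambda_j).
$$

On the positive real axis $F$ is continuous, has no zero and tends to one at infinity. It is therefore positive, and $\kappa_j$ has the sign of $L(\lambda_j)$. Since $M=-\operatorname{diag}(\kappa_j)C_{\{1,\dots,N\}}$, Sylvester's law and Lemma 1 give (i) and (ii).

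The interpolation conditions say that $h_V-h_*$ is orthogonal to every $e^{-\lambda_jt}$, so $h_V$ is the best approximation. By the Müntz–Szász theorem, these exponentials span a dense subspace of $L^2(0,\infty)$ exactly when the stated series diverges (Szász, 1916). Finally, $\|w+d_T\|_2\le\|x_1\|_1\|h_V-h_*\|_2$. ∎

## 5. Discussion

Theorem 1 replaces the orthogonality hypothesis of Porr & Wörgötter (2003) by a condition on the poles of the filters. Their orthogonality relation (their Eq. 3.18) involves the transfer function of the environment, whereas the bank in Eq. 2.2 can be built without knowing the reflex loop. Only the admissible learning rate depends on the loop. For δ-pulse cues and these banks, their expectation about more complex stable reflexes is correct throughout the monotone class.

Later work improved stability by changing the rule. Input correlation (ICO) learning replaces $v'$ by $u_0'$ (Porr & Wörgötter, 2006), and a third factor can be used to gate learning (Porr & Wörgötter, 2007). To first order in $\mu$, Eq. 4.2 is ICO learning up to a constant factor. The idea of removing the predictive pathway's own contribution from the update is due to that work, and Theorem 3 supplies a delay-independent convergence criterion for it. Kulvicius *et al.* (2010) derived analytical weight trajectories in simple closed-loop settings. Daryanavard & Porr (2020) derived a gradient rule which contains the transfer function of the reflex loop. We know of no earlier convergence proof for ISO learning that covers non-orthogonal banks of arbitrary size at arbitrary delay.

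In adaptive control, the reduction of slow learning to the spectrum of an averaged matrix is classical (Kokotović *et al.*, 1985; Anderson *et al.*, 1986), and Lemma 1 is an instance of it. The spectral condition is commonly verified through positive realness, pointwise or averaged over the signal spectrum. Here this would require $M+M^{\mathsf T}$ to be negative definite. Eq. 4.1 shows that Theorem 1 goes beyond that condition for every bank with at least two resonators.

The tools in the proof also have precedents. The case $t=\infty$ of Lemma 3 follows from de Bruijn's (1955) integration formula and Schur's (1911) Pfaffian. Merging two ordered configurations and splitting the result into odd and even positions is a device of random matrix theory (Gunson, 1962; Forrester & Rains, 2001, Lemma 4.1). Positive combinations of products of complementary minors are studied by Rhoades & Skandera (2005). We have also used the standard fact that exponentials are eigenfunctions of the adjoint of a stable causal filter. The new steps are the representation in Lemma 2 and the half-plane inequality in Lemma 4.

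Several questions remain open. We have not treated banks of constant quality, such as those in the robot experiments of Porr & Wörgötter, nor a plastic reflex weight or overlapping trials. For a single unit, the admissible cue duration in Corollary 1(i) depends on the bank and on the family of loops. We do not know whether Theorem 1 holds for all non-negative cues shorter than the dead time, as Theorem 3 does for parallel units.

## References

Anderson, B. D. O., Bitmead, R. R., Johnson, C. R., Kokotović, P. V., Kosut, R. L., Mareels, I. M. Y., Praly, L. & Riedle, B. D. 1986 *Stability of adaptive systems: passivity and averaging analysis*. MIT Press.

Daryanavard, S. & Porr, B. 2020 Closed-loop deep learning: generating forward models with back-propagation. arXiv:2001.02970.

de Bruijn, N. G. 1955 On some multiple integrals involving determinants. *J. Indian Math. Soc.* **19**, 133–151.

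Forrester, P. J. & Rains, E. M. 2001 Inter-relationships between orthogonal, unitary and symplectic matrix ensembles. In *Random matrix models and their applications*. Cambridge University Press. arXiv:solv-int/9907008.

Gunson, J. 1962 Proof of a conjecture by Dyson in the statistical theory of energy levels. *J. Math. Phys.* **3**, 752–753.

Karlin, S. 1968 *Total positivity*, vol. I. Stanford University Press.

Kokotović, P., Riedle, B. & Praly, L. 1985 On a stability criterion for continuous slow adaptation. *Syst. Control Lett.* **6**, 7–14.

Kulvicius, T., Kolodziejski, C., Tamosiunaite, M., Porr, B. & Wörgötter, F. 2010 Behavioral analysis of differential Hebbian learning in closed-loop systems. *Biol. Cybern.* **103**, 255–271.

Porr, B. & Wörgötter, F. 2003 Isotropic-sequence-order learning in a closed-loop behavioural system. *Phil. Trans. R. Soc. Lond.* A **361**, 2225–2244.

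Porr, B. & Wörgötter, F. 2006 Strongly improved stability and faster convergence of temporal sequence learning by using input correlations only. *Neural Comput.* **18**, 1380–1412.

Porr, B. & Wörgötter, F. 2007 Learning with "relevance": using a third factor to stabilize Hebbian learning. *Neural Comput.* **19**, 2694–2719.

Porr, B., von Ferber, C. & Wörgötter, F. 2003 ISO learning approximates a solution to the inverse-controller problem in an unsupervised behavioral paradigm. *Neural Comput.* **15**, 865–884.

Rhoades, B. & Skandera, M. 2005 Temperley–Lieb immanants. *Ann. Comb.* **9**, 451–494.

Schur, I. 1911 Über die Darstellung der symmetrischen und der alternierenden Gruppe durch gebrochene lineare Substitutionen. *J. Reine Angew. Math.* **139**, 155–250.

Szász, O. 1916 Über die Approximation stetiger Funktionen durch lineare Aggregate von Potenzen. *Math. Ann.* **77**, 482–496.
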